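\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{Computational Margin-Based Generalization Lower Bounds\\ under Random Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

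\begin{document}
\maketitle

\begin{abstract}
Margin theory bounds the error of a voting classifier over a hypothesis set $\Hs$ by roughly $\tau+\sqrt{\tau\ln|\Hs|/(\theta^2m)}$, where $\tau$ is the fraction of the $m$ training points with margin below $\theta$. Gr{\o}nlund et al.\ (2019) proved that no algorithm avoids the square-root term in the worst case. When the small margins are caused only by random label flips, however, exhaustive search does avoid it, and its excess error is quadratically smaller. We show that efficient algorithms cannot do the same. Assuming that Learning with Errors is subexponentially hard, every polynomial-time learner pays the square-root term up to a factor $m^{\delta}$, for any $\delta>0$. For algorithms that access $\Hs$ through a weak learner, we prove the lower bound unconditionally and up to a constant factor. A simple boosting algorithm matches both bounds. It follows, under the same assumption, that learning halfspaces with margin $\gamma$ under random classification noise to excess error $\eps$ in polynomial time takes essentially $1/(\gamma^2\eps^2)$ samples, although about $1/(\gamma^2\eps)$ suffice with unlimited time. The previous lower bound was about $1/(\gamma^{1/2}\eps^2)$, and applied only to statistical query algorithms and low-degree tests.
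\end{abstract}

\section{Introduction}
A \emph{boosting algorithm} such as AdaBoost~\cite{FS97} is given a training set $S$ of $m$ labeled points, drawn independently from a distribution $\D$ over $\Xs\times\{-1,1\}$. It repeatedly reweighs the data and asks a \emph{weak learner} for a hypothesis $h:\Xs\to\{-1,1\}$ from a finite set $\Hs$. Its output is the sign of a \emph{voting classifier}, that is, of a convex combination $f=\sum_h\alpha_hh$. The \emph{margin} of $f$ on a labeled point $(x,y)$ is $yf(x)$.

Since the work of Schapire et al.~\cite{SFBL98}, the accuracy of boosting on new data has been explained through the margins on the training data. Write $\tau=\Pr_{(x,y)\sim S}[yf(x)\le\theta]$. The $k$th margin bound of Gao and Zhou~\cite{GZ13} (see also the sharper version in~\cite{LS25}) says that, with any constant probability less than one, all voting classifiers $f$ and all margins $\theta\in(0,1]$ simultaneously satisfy
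\begin{equation}\label{eq:kth}
\Pr_{(x,y)\sim\D}[yf(x)\le0]\le\tau+O\left(\sqrt{\tau\cdot\frac{\ln|\Hs|\ln m}{\theta^2m}}+\frac{\ln|\Hs|\ln m}{\theta^2m}\right).
\end{equation}
Gr{\o}nlund, Kamma, Larsen, Mathiasen and Nelson~\cite{GKLMN19} showed that this cannot be improved by much. For every learning algorithm they gave a distribution on which some voting classifier has margin $\theta$ on all but a $\tau$ fraction of the sample, while the error of the algorithm is at least
\begin{equation}\label{eq:old}
\tau+\Omega\left(\sqrt{\tau\cdot\frac{\ln|\Hs|}{\theta^2m}}+\frac{\ln|\Hs|}{\theta^2m}\right).
\end{equation}
One of their reasons for seeking such a bound was that it tells the designer of a boosting algorithm what to aim for.

On noisy data, the square root is the dominant term in both bounds. In~\eqref{eq:old} it comes from points whose labels are almost fair coin flips, so that it takes many samples to tell which label is the likelier one. The most basic model of noisy data, the \emph{random classification noise} of Angluin and Laird~\cite{AL88}, has no such points. There the correct labels are separated with margin $\theta$, and each is flipped independently with probability $\eta$. We then have $\tau\approx\eta$, but~\eqref{eq:old} is no longer a valid lower bound. For $\eta$ bounded away from $1/2$, an exhaustive search over voting classifiers achieves error
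\begin{equation}\label{eq:fast}
\eta+O\left(\frac{\ln|\Hs|\ln m}{\theta^2m}\right).
\end{equation}
To come within $\eps$ of the noise rate, \eqref{eq:fast} asks for a number of samples proportional to about $1/\eps$, and~\eqref{eq:kth} asks for about $1/\eps^2$.

No efficient algorithm is known to achieve~\eqref{eq:fast}, and information-theoretic arguments cannot rule one out. So in the simplest noise model, margin theory leaves a quadratic gap in what an algorithm designer can hope for. Either there are boosting algorithms that generalize far better than the margin bounds predict, or the square-root term has a second, computational cause.

\subsection{Our Results}
We show that the second alternative holds. Under random label noise, the square-root term of the $k$th margin bound describes the best performance available to efficient algorithms.

We need some notation. Let $C(\Hs)$ be the set of voting classifiers over $\Hs$. For a classifier $g:\Xs\to\{-1,1\}$ let $\er_\D(g)=\Pr_{(x,y)\sim\D}[g(x)\ne y]$, and set $\sign(0)=1$. We call $\D$ \emph{$\theta$-separable over $\Hs$ with noise $\eta$} if there are a labeling $c:\Xs\to\{-1,1\}$ and a voting classifier $f^*\in C(\Hs)$ with $c(x)f^*(x)\ge\theta$ for all $x$, such that $\Pr_\D[y\ne c(x)\mid x]=\eta$ for all $x$. In that case every classifier satisfies
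\begin{equation}\label{eq:excess}
\er_\D(g)=\eta+(1-2\eta)\Pr_x[g(x)\ne c(x)].
\end{equation}
A (randomized) learning algorithm $\A$ is \emph{efficient} if it runs in time polynomial in $m$, in $|\Hs|$ and in the length of a point. It may evaluate all hypotheses in $\Hs$ on any point. Its output $g_{\A,S}$ may be an arbitrary circuit, and need not be a voting classifier.

Our first theorem rests on the subexponential hardness of Learning with Errors (LWE)~\cite{Reg09}.

\begin{assumption}\label{as:lwe}
There are a constant $\kappa>1/2$, primes $q=q(d)\in[d,d^{O(1)}]$ and bounds $B=B(d)=o(q)$, both computable in time $d^{O(1)}$, and distributions $\chi_d$ on $\{-B,\dots,B\}$, with the following property. No randomized algorithm with running time $O(2^{d^\kappa})$ has advantage $1/200$, for all large $d$, in distinguishing
\begin{itemize}
\item independent samples $(A,\langle A,\sigma\rangle+e)$, where the secret $\sigma\in\F_q^d$ is uniform and shared by all samples, $A\in\F_q^d$ is uniform and $e\sim\chi_d$; from
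\item independent uniform samples from $\F_q^d\times\F_q$.
\end{itemize}
\end{assumption}

A standard choice is $q\approx d^3$ and a rounded Gaussian of width $q/d$, cut off at $q/\sqrt d$. The cut changes each sample by $2^{-\Omega(d)}$ in total variation. For such parameters Regev~\cite{Reg09} gave a quantum reduction from worst-case lattice problems with polynomial approximation factors, and the fastest known attacks take time $2^{\Omega(d)}$.

\begin{theorem}\label{th:lwe}
Suppose Assumption~\ref{as:lwe} holds, and fix rational constants $\eta\in(0,1/2)$, $a\in(0,1/2)$ and $\delta>0$. For every efficient learning algorithm $\A$ there are infinitely many $m$ for which the following holds with $\theta=m^{-a}$. There exist an explicit set $\Xs$, an explicit hypothesis set $\Hs$ over $\Xs$ with $|\Hs|\le m$, and a distribution $\D$ whose marginal on $\Xs$ is uniform, such that
\begin{enumerate}
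\item $\D$ is $\theta$-separable over $\Hs$ with noise $\eta$; and
\item with probability at least $99/100$ over $S\sim\D^m$ and the randomness of $\A$,
\[
\er_\D(g_{\A,S})\ge\eta+m^{-\delta}\sqrt{\frac{\ln|\Hs|}{\theta^2m}}\;.
\]
\end{enumerate}
\end{theorem}

The first point says that the data are easy statistically, so that~\eqref{eq:fast} applies to them. The second says that an efficient algorithm nevertheless does essentially no better than~\eqref{eq:kth}. The theorem covers every constant noise rate. It also covers every polynomial relation between $\theta$ and $m$ in which learning is possible, as $a\ge1/2$ would give $\theta^2m\le1$. Since the marginal is uniform on an explicit set, unlabeled data do not help. Moreover, random classification noise satisfies the usual low-noise conditions of statistical learning theory. The fast rates that these conditions give to empirical risk minimization~\cite{MN06} are therefore out of reach, in the worst case, for efficient large-margin learners.

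The hard labelings are simple enough to give the same conclusion for two classical learning problems.

\begin{corollary}\label{cor:halfspace}
Under the hypotheses of Theorem~\ref{th:lwe}, and with $\gamma=m^{-a}$, the following holds for each of the two classes below. For every polynomial-time learning algorithm and infinitely many $m$, there is a distribution labeled by a member of the class, with random classification noise $\eta$, on which the algorithm has error at least $\eta+m^{-\delta}/(\gamma\sqrt m)$ with probability at least $99/100$.
\begin{enumerate}
\item Homogeneous halfspaces with Euclidean margin $\gamma$ on the unit sphere, in dimension at most $\gamma^{-2}$.
\item Monotone disjunctions of at most $\gamma^{-2}$ Boolean variables.
\end{enumerate}
\end{corollary}

In terms of sample complexity, no polynomial-time algorithm learns halfspaces with margin $\gamma$ to error $\eta+\eps$ from $(\gamma\eps)^{-2+\delta}$ samples, for any $\delta>0$. Nor can it do so from $\gamma^{-O(1)}\eps^{-2+\delta}$ samples, as one sees by taking $a$ small. Polynomial-time algorithms using $\tilde O(\gamma^{-2}\eps^{-2})$ samples are known~\cite{DDKWZ23,CKST24,DZ24}, so the exponents of both parameters are determined.

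Our second main result is for boosting algorithms. It needs no assumption, loses only a constant factor, and captures the dependence on the noise rate. By a \emph{boosting algorithm} we mean an algorithm that knows $\Xs$, $\theta$, $\eta$ and an upper bound on $|\Hs|$, but otherwise learns about $\Hs$ only by calling a weak learner. We give it an exact weak learner. On input $w\in\mathbb R^\Xs$, this returns the full table of the hypothesis $h\in\Hs$ that maximizes $\sum_xw(x)h(x)$, with ties broken lexicographically. A call can thus use any weights and any labels, also on points outside the sample. The running time of the algorithm and the form of its output are unrestricted.

\begin{theorem}\label{th:boost}
Let $N$ be a large enough integer, let $\theta\in[N^{-1/10},1/4]$, $\eta\in(0,49/100]$ and $m\ge\theta^{-2}\ln N$. For every (randomized) boosting algorithm $\A$ that makes at most $\sqrt N$ calls, there exist a set $\Xs$, a hypothesis set $\Hs$ over $\Xs$ with $|\Hs|\le3N$, and a distribution $\D$, such that
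\begin{enumerate}
\item $\D$ is $\theta$-separable over $\Hs$ with noise $\eta$; and
\item with probability at least $9/10$ over $S\sim\D^m$ and the randomness of $\A$,
\[
\er_\D(g_{\A,S})\ge\eta+\Omega\left(\sqrt{\eta\cdot\frac{\ln N}{\theta^2m}}\right).
\]
\end{enumerate}
\end{theorem}

This is the square-root term of~\eqref{eq:old} with $\tau=\eta$. The number of calls allowed may be exponential in $m$, since $\ln N$ may be as large as $\theta^2m$.

Finally, we record the upper bounds against which the two theorems should be read. Their proofs adapt known arguments, and we include them to have statements for voting classifiers with the right dependence on $\eta$.

\begin{theorem}\label{th:upper}
Let $|\Hs|\ge2$ and $m\ge2$, and let $\D$ be $\theta$-separable over $\Hs$ with noise $\eta\le49/100$. Each of the following holds with probability at least $99/100$ over $S\sim\D^m$.
\begin{enumerate}
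\item An efficient boosting algorithm with $O(m^2)$ calls outputs an $f\in C(\Hs)$ with
\[
\er_\D(\sign f)\le\eta+O\left(\sqrt{\eta\cdot\frac{\ln|\Hs|}{\theta^2m}}+\frac{\ln|\Hs|\ln m}{\theta^2m}\right).
\]
\item Exhaustive search outputs an $f\in C(\Hs)$ for which $\er_\D(\sign f)$ is bounded by~\eqref{eq:fast}.
\end{enumerate}
\end{theorem}

The error in Theorem~\ref{th:boost} is thus matched up to a constant factor whenever $\eta\ge\ln|\Hs|\ln^2m/(\theta^2m)$.

\subsection{Related Work}
The logarithmic gaps between~\eqref{eq:kth} and the lower bounds of~\cite{GKLMN19} have received much attention. Tight bounds are now known for uniform convergence over finite hypothesis sets~\cite{GKL20,LS25}, for weak-to-strong learning~\cite{LR22} and for AdaBoost~\cite{Hog26}. None of these separates efficient from inefficient algorithms. Boosting under random classification noise was studied by Kalai and Servedio~\cite{KS05} and by Long and Servedio~\cite{LS10}, who ask which error can be reached with unlimited data. Our question is how fast it can be reached.

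The closest earlier result is due to Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{DDKWZ23}, who identified the gap between $1/\eps$ and $1/\eps^2$ for Euclidean margins. They proved a lower bound of $\tilde\Omega(\gamma^{-1/2}\eps^{-2})$ samples for efficient statistical query algorithms and for low-degree tests. That bound is unconditional within these models, and exceeds the information-theoretic sample complexity only when $\eps<\gamma^{3/2}$. Corollary~\ref{cor:halfspace} is conditional, but it applies to all polynomial-time algorithms, has the optimal exponent of $\gamma$, and gives a gap for every polynomial relation between $\gamma$ and $\eps$. We know of no earlier reduction from a standard assumption to this problem.

LWE has been used to show that halfspaces are hard to learn under Massart noise and under adversarial noise~\cite{DKMR22,Tie23}. Those results exclude every polynomial sample size, which is impossible in our setting. Polynomial gaps in sample complexity have been derived from cryptography for specially built concept classes~\cite{DGR99,Ser00}. For natural problems, they are usually derived from assumptions that have a threshold of their own, such as planted clique~\cite{BR13,BB20} or the hardness of refuting random formulas~\cite{DLS13}.

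Several of our tools are borrowed. Encoding an LWE secret with a linear code and sampling a preimage of each coefficient vector is the approach of Bangachev, Bresler, Tiegel and Vaikuntanathan~\cite{BBTV25} to sparse noisy equations. Testing whether a vector is zero by a random linear combination is Razborov's method for approximating a disjunction~\cite{Raz87}. Random hypothesis sets are central in~\cite{GKLMN19}, and appear in lower bounds on weak-learner calls in~\cite{Fre95,KL24}.

\section{Proof Overview}\label{sec:overview}
Both lower bounds hide a \emph{rare class}. The correct label is $+1$, except on a set of small probability $p$, where it is $-1$. A classifier that fails to locate this set has excess error $\Omega(p)$. About $\eta m$ sample points are labeled $-1$, and only about $pm$ of them belong to the rare class. Given a complete guess for the class, this many points suffice to verify it, which is why exhaustive search succeeds. A hypothesis that is only weakly related to the class, on the other hand, has its correlation with the labels shifted by about $p\theta$. This is lost in the sampling noise as long as $m\ll\eta/(p\theta)^2$. We have to show that an efficient algorithm has nothing better to go by.

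\paragraph{A Rare Class Defined by a Secret.}
For Theorem~\ref{th:lwe}, we arrange an LWE secret as a matrix $\Sigma\in\F_q^{\ell\times\ell}$. For an integer $s<q$ and $j\in[s]$, let $v_j=(1,j,\dots,j^{\ell-1})^\top\in\F_q^\ell$. Any $\ell$ of these vectors are linearly independent. A point is a tuple $z=(z_1,\dots,z_s)$ in $\Zs=(\F_q^\ell)^s$. We define
\begin{equation}\label{eq:label}
u_\Sigma(z)=\left(z_1^\top\Sigma v_1,\dots,z_s^\top\Sigma v_s\right)\in\F_q^s,\qquad
c_\Sigma(z)=\begin{cases}-1&\text{if }u_\Sigma(z)=0,\\+1&\text{otherwise.}\end{cases}
\end{equation}
Call $\Sigma$ \emph{regular} if $\Sigma v_j\ne0$ for all $j$. For regular $\Sigma$ and uniform $z$, the vector $u_\Sigma(z)$ is uniform, so the rare class has probability $p=q^{-s}$. The labeling $c_\Sigma$ is a disjunction of $s$ tests, each of which looks at a single $z_j$. As $z_j$ has only $Q=q^\ell$ values, the margin is about $1/(s\sqrt Q)$. We take $s$ to be a large constant multiple of $\ell$, which makes $Q$ a tiny power of $1/p$. The secret, however, has $\ell^2$ coordinates, and time polynomial in $1/p$ is far too little to attack it.

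\paragraph{Simulating the Noisy Labels.}
We need to generate noisy labels for $c_\Sigma$ without knowing $\Sigma$. Take a random $\lambda\in\F_q^s$ and consider $\langle\lambda,u_\Sigma(z)\rangle$. This is zero on the rare class and uniform elsewhere, so testing whether it is close to zero gives a label with exactly the kind of noise we want. It is also a linear function of $\Sigma$. If $\lambda$ has at least $\ell$ nonzero entries, then the coefficients of this function are uniform, and an LWE sample supplies its value up to a small error.

For the remaining, sparse choices of $\lambda$ we have no way to get the value. Some failure of this kind is unavoidable, since an exact simulation together with Theorem~\ref{th:upper} would break LWE. Our solution is to leave the sparse $\lambda$ out. They have probability about $p$, so a coupling argument would justify this for only about $1/p$ samples, which is no more than the information-theoretic bound. But $\lambda$ is never shown to the learner. All it can see is a change of about $p$ in the flip probabilities, and it takes about $1/p^2$ samples to notice such a change. This is the source of the quadratic gap, and it is the content of our main technical lemma. We write $\langle A,\Sigma\rangle=\sum_{i,k}A_{ik}\Sigma_{ik}$.

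\begin{lemma}\label{l:sim}
Let $\eta\in(0,1/2)$ be rational. Let $q$ be a prime, and let $\ell\ge1$, $C\ge3$ and $B\ge0$ be integers with $s=C\ell<q$, $2^C\le q$ and $2B+1\le\eta q$. Put $Q=q^\ell$ and $p=q^{-s}$. There is a randomized map from pairs $(A,b)\in\F_q^{\ell\times\ell}\times\F_q$ to pairs $(z,y)\in\Zs\times\{-1,1\}$, computable in expected polynomial time, with the following properties.
\begin{enumerate}
\item If $(A,b)$ is uniform, then $z$ is uniform and $\Pr[y=-1\mid z]=\eta$.
\item Let $\Sigma$ be regular. If $A$ is uniform and $b=\langle A,\Sigma\rangle+e$, where $e\in\{-B,\dots,B\}$ is independent of $A$, then $z$ is uniform and
\[
\Pr[y=-1\mid z]=\eta+(1-2\eta)\left(\one_{c_\Sigma(z)=-1}+\rho(z)\right),
\]
where $\rho$ vanishes on the rare class and $\E_z[\rho(z)^2]\le2Q^2p^2$.
\end{enumerate}
\end{lemma}

\paragraph{Dependence on the Margin.}
To get the factor $1/\theta^2$, we take $r$ disjoint copies of $\Zs$ with independent secrets. Each copy receives only a $1/r$ fraction of the sample. Using the rows of a Hadamard matrix as hypotheses, one voting classifier handles all copies, while its margin drops by only a factor $\sqrt r$. The reduction puts the LWE instance in one random copy and generates the others itself.

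\paragraph{Lower Bound for Boosting.}
For Theorem~\ref{th:boost}, the rare class is a random set. We build a committee of about $1/\theta$ hypotheses whose vote identifies it exactly, and hide the committee among $N$ random \emph{decoys}. Each member of the committee, taken alone, has the same distribution as a decoy. By symmetry, any given decoy is unlikely ever to be returned by the weak learner. The sample favors a committee member over a decoy by a likelihood ratio of about $\exp(mp^2\theta^2/\eta)$. While this is a small power of $N$, the algorithm sees only decoys.

\section{Margin-Based Lower Bounds under Random Noise}
Here we prove Theorem~\ref{th:lwe}, Corollary~\ref{cor:halfspace} and Theorem~\ref{th:boost}. The first two use Lemma~\ref{l:sim}, which is proved in Section~\ref{sec:sim}.

\subsection{Proof of the Computational Lower Bound}\label{sec:lwe}
Fix $\eta,a,\delta$, and define the integer constants
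\[
M=\lceil\max\{6/\delta,1/a\}\rceil,\qquad R=\lfloor aM\rfloor-1,\qquad C=\lceil(M+3)/2\rceil-R.
\]
For an LWE dimension $d$ with modulus $q=q(d)$, let
\[
\ell=\lceil\sqrt d\,\rceil,\quad Q=q^\ell,\quad s=C\ell,\quad p=Q^{-C},\quad r=Q^{2R},\quad m=Q^M,\quad\theta=m^{-a}.
\]
We have $R\ge0$, $aM-2<R\le aM-1$ and $M+3\le2C+2R\le M+4$. Together with $a<1/2$, these inequalities give $C\ge3$ and
\begin{equation}\label{eq:params}
Q\sqrt r\le\frac1\theta,\qquad\frac{mp^2}{r}\le Q^{-3},\qquad p\ge\frac{Q^{-4}}{\theta\sqrt m}\;.
\end{equation}
All asymptotics in this subsection are for $d\to\infty$. We take $d$ large enough that $4s\le\sqrt Q$ and that the conditions of Lemma~\ref{l:sim} hold.

Let $\Xs=[r]\times\Zs$. For a tuple $\bSigma=(\Sigma_1,\dots,\Sigma_r)$ of matrices in $\F_q^{\ell\times\ell}$, define the labeling $c_{\bSigma}(i,z)=c_{\Sigma_i}(z)$. Let $\D_{\bSigma}$ be the distribution in which $x$ is uniform on $\Xs$ and $y$ is $c_{\bSigma}(x)$, flipped with probability $\eta$.

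Let $n$ be the least power of two with $n\ge rQ$, and let $H$ be the Sylvester--Hadamard matrix of order $n$. Its entries are $\pm1$, its rows are orthogonal, and its first row is all ones. Assign distinct columns of $H$ to the $rQ$ pairs in $[r]\times\F_q^\ell$. The hypothesis set is
\[
\Hs=\{\pm h_{j,k}:j\in[s],\,k\in[n]\},\qquad h_{j,k}(i,z)=H_{k,(i,z_j)}.
\]
It contains both constant hypotheses, and $|\Hs|\le4srQ\le rQ^2\le\theta^{-2}\le m$.

\begin{claim}\label{c:margin}
For every $\bSigma$, the distribution $\D_{\bSigma}$ is $\theta$-separable over $\Hs$ with noise $\eta$.
\end{claim}
\begin{proof}
For $j\in[s]$, let $t_j\in\{0,1\}^n$ have a one exactly in the positions $(i,\zeta)$ with $\zeta^\top\Sigma_iv_j\ne0$. By~\eqref{eq:label}, the function
\begin{equation}\label{eq:F}
F(i,z)=\sum_{j\in[s]}t_j(i,z_j)-\frac12
\end{equation}
satisfies $c_{\bSigma}(x)F(x)\ge1/2$ for all $x$. Expand $t_j=\sum_k\alpha_{j,k}H_k$ in the rows of $H$. By orthogonality $\sum_k\alpha_{j,k}^2=\|t_j\|_2^2/n\le1$, and so $\sum_k|\alpha_{j,k}|\le\sqrt n$. Hence $F$ is a nonnegative combination of hypotheses from $\Hs$, with total weight $W\le s\sqrt n+1/2\le2s\sqrt{rQ}$. The voting classifier $F/W$ has margin at least $1/(4s\sqrt{rQ})\ge1/(Q\sqrt r)\ge\theta$.
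\end{proof}

The heart of the proof is that one of these distributions is hard to learn.

\begin{lemma}\label{l:hard}
Suppose Assumption~\ref{as:lwe} holds. Let $\A$ be a randomized algorithm that, given $d$ and $m$ labeled points of $\Xs$, outputs in time $m^{O(1)}$ a circuit $g_{\A,S}:\Xs\to\{-1,1\}$. For infinitely many $d$ there is a tuple $\bSigma$ such that
\[
\Pr_{\A,\,S\sim\D_{\bSigma}^m}\left[\er_{\D_{\bSigma}}(g_{\A,S})\ge\eta+p/Q\right]\ge\frac{99}{100}\;.
\]
\end{lemma}

We first derive the theorem and its corollary from the lemma.

\begin{proof}[Proof of Theorem~\ref{th:lwe}]
Take $\D=\D_{\bSigma}$ from Lemma~\ref{l:hard}. The first point is Claim~\ref{c:margin}. For the second, use $\delta M\ge6$, $|\Hs|\le m$ and~\eqref{eq:params} to get, for large $d$,
\[
m^{-\delta}\sqrt{\frac{\ln|\Hs|}{\theta^2m}}\le Q^{-6}\cdot\sqrt{\ln m}\cdot Q^4p\le p/Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:halfspace}]
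Here $\gamma=\theta$. Let $V=srQ$, and note that $V+1\le rQ^2\le\gamma^{-2}$. Encode $(i,z)$ as the vector in $\{0,1\}^V$ with ones in the $s$ positions $(j,i,z_j)$. In this encoding, $c_{\bSigma}$ is the disjunction of the variables $(j,i,\zeta)$ with $t_j(i,\zeta)=1$.

Now append a coordinate equal to $1$. All encoded points then have norm $\sqrt{s+1}$, and the function $F$ of~\eqref{eq:F} is linear, with a weight vector of norm at most $\sqrt{V+1}$. After both are scaled to unit length, the margin is at least
\[
\frac1{2\sqrt{(s+1)(V+1)}}\ge\frac1{4s\sqrt{rQ}}\ge\gamma.
\]
Both encodings take polynomial time, so a polynomial-time learner for either class gives an algorithm as in Lemma~\ref{l:hard}. As above, $m^{-\delta}/(\gamma\sqrt m)\le p/Q$.
\end{proof}

It remains to prove Lemma~\ref{l:hard}. Suppose it fails. Then for all large $d$ and all $\bSigma$,
\begin{equation}\label{eq:success}
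\Pr_{\A,\,S\sim\D_{\bSigma}^m}\left[\er_{\D_{\bSigma}}(g_{\A,S})<\eta+p/Q\right]>\frac1{100}\;.
\end{equation}
We use $\A$ to distinguish LWE samples from uniform ones. To begin, we draw one uniform matrix $\Gamma\in\F_q^{\ell\times\ell}$. For every input sample $(A,b)$, we extend $A$ by $\ell^2-d$ fresh uniform coordinates, view it as an $\ell\times\ell$ matrix, and add $\langle A,\Gamma\rangle$ to $b$. Uniform samples remain uniform, and LWE samples become LWE samples for a uniform secret in $\F_q^{\ell\times\ell}$. A \emph{simulated pair} is the result $(z,y)$ of applying Lemma~\ref{l:sim} to a fresh sample of this kind. The distinguisher proceeds as follows.
\begin{enumerate}
\item Draw a uniform $i^*\in[r]$, and independent uniform matrices $\Sigma_i$ for $i\ne i^*$.
\item Generate $m$ labeled points independently. For each, draw a uniform $i\in[r]$. If $i\ne i^*$, draw a uniform $z$ and let $y$ be $c_{\Sigma_i}(z)$, flipped with probability $\eta$. If $i=i^*$, let $(z,y)$ be a simulated pair. Add $((i,z),y)$ to $S$.
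\item Run $\A$ on $S$ to get a classifier $g$.
\item Draw $Q/p^2$ more simulated pairs, and average $Y=\one_{g(i^*,z)=-1}\cdot(\one_{y=-1}-\eta)$ over them. Accept if the average is at least $(1-2\eta)p/8$.
\end{enumerate}
The expected running time is $Q^{O(1)}=2^{O(\sqrt d\ln d)}$. Stopping after $2^{d^\kappa}$ steps therefore changes the acceptance probability by $o(1)$.

When the input consists of LWE samples, we write $\Sigma_{i^*}$ for their secret. The tuple $\bSigma$ is then uniform and independent of $i^*$. The next claim shows that in this case $\A$ cannot tell that it is being run on simulated data.

\begin{claim}\label{c:tv}
Suppose the input consists of LWE samples. Condition on any $i^*$ and $\bSigma$ such that $\Sigma_{i^*}$ is regular. Then the law of $S$ is within total variation distance $O(Q^{-1/2})$ of $\D_{\bSigma}^m$.
\end{claim}
\begin{proof}
Under both laws the $m$ labeled points are independent, and each $x$ is uniform on $\Xs$. The law of $y$ given $x=(i,z)$ differs only when $i=i^*$. There the probability of $y=-1$ is $\eta$ or $1-\eta$ under $\D_{\bSigma}$, and the simulation changes it by at most $|\rho(z)|$. The Kullback--Leibler divergence of a Bernoulli law with mean $\pi'$ from one with mean $\pi$ is at most $(\pi'-\pi)^2/(\pi(1-\pi))$. By Lemma~\ref{l:sim} and~\eqref{eq:params}, the divergence for the whole sample is thus at most
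\[
m\cdot\frac1r\cdot\frac{\E_z[\rho(z)^2]}{\eta(1-\eta)}\le\frac{2Q^2mp^2}{r\,\eta(1-\eta)}\le\frac2{\eta(1-\eta)Q}\;.
\]
Pinsker's inequality gives the claim.
\end{proof}

Let $\eps_i=\Pr_z[g(i,z)\ne c_{\Sigma_i}(z)]$ be the error of $g$ against the correct labels in copy $i$.

\begin{claim}\label{c:accurate}
If the input consists of LWE samples, then with probability at least $1/100-o(1)$, the matrix $\Sigma_{i^*}$ is regular and $\eps_{i^*}\le p/2$.
\end{claim}
\begin{proof}
A uniform matrix fails to be regular with probability at most $s/Q=o(1)$. By Claim~\ref{c:tv}, we may therefore replace $S$ by a sample from $\D_{\bSigma}^m$, at a cost of $o(1)$ in probability. After this replacement, $i^*$ is independent of $(\bSigma,S,g)$. By~\eqref{eq:success} and~\eqref{eq:excess}, with probability more than $1/100$ we have
\[
\frac1r\sum_{i\in[r]}\eps_i<\frac p{(1-2\eta)Q}\;.
\]
On this event, Markov's inequality shows that at most a fraction $2/((1-2\eta)Q)=o(1)$ of the indices $i$ have $\eps_i>p/2$.
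\end{proof}

The last step of the distinguisher uses more simulated pairs than Claim~\ref{c:tv} would permit. We therefore analyze it directly.

\begin{claim}\label{c:test}
Condition on the secret, if there is one, and on the outcome of the first three steps. If the input is uniform, the distinguisher accepts with probability $o(1)$. If the input consists of LWE samples, $\Sigma_{i^*}$ is regular and $\eps_{i^*}\le p/2$, it accepts with probability $1-o(1)$.
\end{claim}
\begin{proof}
In the first case $\E[Y]=0$, by the first part of Lemma~\ref{l:sim}. In the second, let $G=\{z:g(i^*,z)=-1\}$ and let $P$ be the rare class of $c_{\Sigma_{i^*}}$. Since $\Pr_z[P]=p$ and $\eps_{i^*}\le p/2$, we have $\Pr_z[G\cap P]\ge p/2$ and $\Pr_z[G\setminus P]\le p/2$. The second part of Lemma~\ref{l:sim} and the Cauchy--Schwarz inequality give
\[
\frac{\E[Y]}{1-2\eta}=\Pr_z[G\cap P]+\E_z\left[\one_{z\in G\setminus P}\,\rho(z)\right]\ge\frac p2-\sqrt{\frac p2}\cdot\sqrt2\,Qp\ge\frac p4\;,
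\]
where the last step uses $Q\sqrt p\le Q^{-1/2}\le1/4$. In both cases $|Y|\le1$, so the average has variance at most $p^2/Q$. By Chebyshev's inequality, it is at distance $(1-2\eta)p/8$ or more from its mean with probability at most $64/((1-2\eta)^2Q)=o(1)$.
\end{proof}

By Claims~\ref{c:accurate} and~\ref{c:test}, the distinguisher has advantage at least $1/100-o(1)$. This contradicts Assumption~\ref{as:lwe}, and Lemma~\ref{l:hard} follows.

\subsection{Proof of the Boosting Lower Bound}\label{sec:boost}
We now prove Theorem~\ref{th:boost}. Let $K$ be the largest even integer with $K+1\le1/\theta$. As $\theta\le1/4$, we have $K\ge2$ and $1/(4\theta)\le K\le N^{1/10}$. In this subsection we set
\[
p=\frac1{1000}\sqrt{\frac{\eta\ln N}{\theta^2m}}\le\frac12\;.
\]
Let $\Xs=[u]$, where $u\ge100m^2$ is so large that a binomial variable with parameters $u-m$ and $p$ is at least $pu/2$ with probability at least $99/100$. We choose the labeling and the hypothesis set at random.
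\begin{itemize}
\item Independently for every $x$, let $c(x)=-1$ with probability $p$, and $c(x)=1$ otherwise. Under $\D$, the point $x$ is uniform and $y$ is $c(x)$, flipped with probability $\eta$.
\item The committee is $h_1^*,\dots,h_K^*$. Independently for every $x$, the vector $(h_1^*(x),\dots,h_K^*(x))$ is uniform among the vectors in $\{-1,1\}^K$ with sum $c(x)-1$.
\item The decoys $h_1,\dots,h_N$ are independent of each other and of everything else. Each has law $P_0$, under which the values $h(x)$ are independent and equal $1$ with probability $\pi_0=1/2-p/K$. Note that $\pi_0\in[1/4,1/2]$.
\end{itemize}
Let $\Hs_0$ consist of the two constant hypotheses, the decoys and their negations. Let $\Hs=\Hs_0\cup\{\pm h_1^*,\dots,\pm h_K^*\}$. Then $|\Hs|\le3N$. The voting classifier
\[
f^*=\frac{1+h_1^*+\dots+h_K^*}{K+1}=\frac c{K+1}
\]
has margin at least $\theta$ everywhere, so the first point of the theorem always holds. The second follows from the next lemma.

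\begin{lemma}\label{l:decoy}
With probability at least $97/100$ over $c$, $\Hs$, $S$ and the coins of $\A$, the runs of $\A$ with the weak learners for $\Hs$ and for $\Hs_0$ are identical.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:boost}]
Let $g_0$ be the output of $\A$ when it is run with $\Hs_0$. Condition on $S$, the decoys and the coins, which determine $g_0$. The labels $c(x)$ of the at least $u-m$ points outside the sample are still independent, and each differs from $g_0(x)$ with probability at least $\min\{p,1-p\}=p$. So with probability at least $99/100$, the classifier $g_0$ disagrees with $c$ on at least $pu/2$ points. By Lemma~\ref{l:decoy} and~\eqref{eq:excess}, with probability at least $96/100$ we have
\[
\er_\D(g_{\A,S})\ge\eta+(1-2\eta)\frac p2\ge\eta+\frac p{100}\;.
\]
By averaging, there is a fixed choice of $c$ and $\Hs$ for which this holds with probability at least $96/100$ over $S$ and the coins.
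\end{proof}

We turn to Lemma~\ref{l:decoy}. For a function $h:\Xs\to\{-1,1\}$, let $E(h)$ be the event that the runs of $\A$ with $\Hs_0$ and with $\Hs_0\cup\{\pm h\}$ receive different answers to some call. For each input $w$, the weak learner returns the first available hypothesis in a total order that depends only on $w$. Hence, if none of $E(h_1^*),\dots,E(h_K^*)$ occurs, then adding the whole committee changes no answer. We first bound the probability of this event for an additional decoy.

\begin{claim}\label{c:symmetry}
Fix $S$ and the coins of $\A$, and let $h_{N+1}\sim P_0$ be independent of the decoys. Then $\Pr[E(h_{N+1})]\le N^{-1/2}$.
\end{claim}
\begin{proof}
Consider the run with $\Hs_0\cup\{\pm h_{N+1}\}$. Call $i\in[N+1]$ \emph{exposed} if $h_i$ or $-h_i$ is returned in this run, and $h_i\ne\pm h_j$ for all $j\ne i$. Each call exposes at most one index. The run depends on $h_1,\dots,h_{N+1}$ only through the set they form, and they are independent and identically distributed. So each index is exposed with probability at most $\sqrt N/(N+1)$. If $E(h_{N+1})$ occurs, then the first differing answer is $\pm h_{N+1}$ and lies outside $\Hs_0$, so $N+1$ is exposed.
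\end{proof}

Let $P_S$ be the conditional law of a single committee member given $S$. It is the same for all members. The next claim shows that it is not too far from the law of a decoy.

\begin{claim}\label{c:ratio}
With probability at least $98/100$ over $S$, we have $\E_{h\sim P_0}\left[(P_S(h)/P_0(h))^2\right]\le N^{1/10}$.
\end{claim}
\begin{proof}
The sample points $x_1,\dots,x_m$ are distinct with probability at least $99/100$. Condition on any distinct values for them, and let $p_i=\Pr[c(x_i)=-1\mid y_i]$. Under $P_S$ the values $h(x)$ are independent. They equal $1$ with probability $1/2-p_i/K$ at $x_i$, and with probability $\pi_0$ outside the sample. Since $\pi_0(1-\pi_0)\ge3/16$ and $1/K\le4\theta$,
\begin{equation}\label{eq:second}
\E_{h\sim P_0}\left[\frac{P_S(h)^2}{P_0(h)^2}\right]=\prod_{i\in[m]}\left(1+\frac{(p_i-p)^2}{K^2\pi_0(1-\pi_0)}\right)\le\exp\left(86\,\theta^2\sum_{i\in[m]}(p_i-p)^2\right).
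\end{equation}
Let $\nu=\Pr[y_i=-1]=\eta+(1-2\eta)p$, which lies in $[\eta,1/2]$. The indicators of $c(x_i)=-1$ and $y_i=-1$ have covariance $(1-2\eta)p(1-p)$. As $y_i$ takes only two values, this gives
\[
\E\left[(p_i-p)^2\right]=\frac{(1-2\eta)^2p^2(1-p)^2}{\nu(1-\nu)}\le\frac{2p^2}\eta\;.
\]
The exponent in~\eqref{eq:second} thus has expectation at most $172\cdot10^{-6}\ln N$. By Markov's inequality, it exceeds $(\ln N)/10$ with probability less than $1/100$.
\end{proof}

To prove Lemma~\ref{l:decoy}, fix the coins and a sample $S$ as in Claim~\ref{c:ratio}. Given $S$, the member $h_j^*$ has law $P_S$ and is independent of the decoys. By the Cauchy--Schwarz inequality and Claim~\ref{c:symmetry},
\[
\Pr[E(h_j^*)\mid S]=\E\left[\frac{P_S(h_{N+1})}{P_0(h_{N+1})}\cdot\one_{E(h_{N+1})}\right]\le\sqrt{N^{1/10}\cdot N^{-1/2}}=N^{-1/5}.
\]
A union bound over the $K\le N^{1/10}$ members gives probability at most $N^{-1/10}\le1/100$. This proves the lemma, and with it Theorem~\ref{th:boost}.

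\section{Simulating Random Label Noise from LWE}\label{sec:sim}
In this section we prove Lemma~\ref{l:sim}. Let $\Lambda\subseteq\F_q^s$ be the set of vectors with at least $\ell$ nonzero entries. A vector outside $\Lambda$ is determined by its support and fewer than $\ell$ values. Since $2^s\le Q$ and $q^s\ge Q^3$, we get
\begin{equation}\label{eq:sparse}
q^s-|\Lambda|\le2^sq^\ell\le Q^2\le q^s/2.
\end{equation}

We also need a rule that turns a field element into a label. Let $\beta=(2B+1)/q\le\eta$, and define $\phi:\F_q\to[0,1]$ by
\[
\phi(b)=\begin{cases}1-\eta&\text{if }b\in\{-B,\dots,B\},\\[2pt]\dfrac{\eta-\beta(1-\eta)}{1-\beta}&\text{otherwise.}\end{cases}
\]
The second value is chosen so that the average of $\phi$ over $\F_q$ is $\eta$. The map of the lemma is Algorithm~\ref{alg:sim}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $(A,b)\in\F_q^{\ell\times\ell}\times\F_q$
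\ENSURE $(z,y)\in\Zs\times\{-1,1\}$
\STATE draw $\lambda$ uniformly from $\Lambda$.
\STATE draw $z$ uniformly among the solutions of $\sum_{j\in[s]}\lambda_jz_jv_j^\top=A$.\label{line:solve}
\STATE let $y=-1$ with probability $\phi(b)$, and $y=1$ otherwise.
\RETURN $(z,y)$.
\end{algorithmic}
\caption{Simulate a Noisy Example}\label{alg:sim}
\end{algorithm}

By~\eqref{eq:sparse}, the first line can be done by rejection sampling with at most two trials in expectation. The second is Gaussian elimination.

\begin{claim}\label{c:uniform}
The system in line~\ref{line:solve} always has a solution. If $A$ is uniform, then $z$ is uniform on $\Zs$ and independent of $\lambda$. Moreover, $\langle A,\Sigma\rangle=\langle\lambda,u_\Sigma(z)\rangle$ for every $\Sigma$.
\end{claim}
\begin{proof}
Fix $\lambda\in\Lambda$, and pick $\ell$ indices $j$ with $\lambda_j\ne0$. The corresponding vectors $\lambda_jv_j$ form a basis of $\F_q^\ell$. Writing each row of $A$ in this basis gives a solution. The linear map $z\mapsto\sum_j\lambda_jz_jv_j^\top$ is therefore onto, and its fibers have equal size. A uniform point in a uniform fiber is uniform on $\Zs$, whatever $\lambda$ is. Finally, $\langle z_jv_j^\top,\Sigma\rangle=z_j^\top\Sigma v_j$, and summing with weights $\lambda_j$ gives the identity.
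\end{proof}

If $(A,b)$ is uniform, then $b$ is uniform and independent of $z$, so $\Pr[y=-1\mid z]=\eta$. This proves the first part of the lemma. For the second part, let $\omega=e^{2\pi\mathrm i/q}$ and define
\[
\psi(u)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\omega^{\langle\lambda,u\rangle}\qquad(u\in\F_q^s).
\]
This function is real because $\Lambda=-\Lambda$, and $\psi(0)=1$.

\begin{claim}\label{c:law}
Under the hypotheses of the second part of Lemma~\ref{l:sim},
\[
\Pr[y=-1\mid z]=\eta+(1-2\eta)\,\psi(u_\Sigma(z)).
\]
\end{claim}
\begin{proof}
Condition on $z$, and let $u=u_\Sigma(z)$. By Claim~\ref{c:uniform}, $b=\langle\lambda,u\rangle+e$, where $\lambda$ is uniform on $\Lambda$. The error $e$ is independent of $(\lambda,z)$, since these are computed from $A$ and fresh randomness. The set $\Lambda$ is invariant under multiplication by nonzero scalars, so $\E_\lambda[\omega^{k\langle\lambda,u\rangle}]=\psi(u)$ for every nonzero $k\in\F_q$. Fourier inversion gives, for every $t\in\F_q$,
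\[
\Pr_\lambda[\langle\lambda,u\rangle=t]=\psi(u)\one_{t=0}+\frac{1-\psi(u)}q\;.
\]
We always have $\phi(e)=1-\eta$, and the average of $\phi(t+e)$ over $t\in\F_q$ is $\eta$. Therefore
\[
\E[\phi(b)\mid z]=\psi(u)(1-\eta)+(1-\psi(u))\eta.\qedhere
\]
\end{proof}

Define $\rho(z)=\psi(u_\Sigma(z))\cdot\one_{u_\Sigma(z)\ne0}$. This function vanishes on the rare class. Since $\psi(0)=1$, Claim~\ref{c:law} is exactly the formula in the lemma. It remains to bound $\rho$.

\begin{claim}\label{c:parseval}
If $\Sigma$ is regular, then $\E_z[\rho(z)^2]\le2Q^2p^2$.
\end{claim}
\begin{proof}
The vector $u_\Sigma(z)$ is uniform on $\F_q^s$. By orthogonality of characters, $\E_u[\psi(u)^2]=1/|\Lambda|$. The point $u=0$ contributes $q^{-s}$ to this expectation. Subtracting it and using~\eqref{eq:sparse}, we obtain
\[
\E_z[\rho(z)^2]=\frac1{|\Lambda|}-\frac1{q^s}=\frac{q^s-|\Lambda|}{|\Lambda|\,q^s}\le\frac{2Q^2}{q^{2s}}=2Q^2p^2.\qedhere
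\]
\end{proof}

This completes the proof of Lemma~\ref{l:sim}.

\section{Matching Upper Bounds}\label{sec:upper}
In this section we prove Theorem~\ref{th:upper}. Let $c$ and $f^*$ be as in the definition of separability, and let $L=\ln(400|\Hs|)$. We may assume $m\ge16L/\theta^2$, since otherwise both bounds hold for any classifier.

\paragraph{The Boosting Algorithm.}
We apply the Frank--Wolfe method~\cite{FW56} to a convex potential, and analyze the result in the manner of algorithms for generalized linear models~\cite{KKKS11}. Let $\varphi(t)=\max\{-1,\min\{1,t/\theta\}\}$, and set
\[
\Delta=\sqrt{\frac{\eta L}m}+\frac L{\theta m},\qquad\alpha=\frac{\theta\Delta}4\le1.
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE a sample $(x_1,y_1),\dots,(x_m,y_m)$
\ENSURE $f\in C(\Hs)$
\STATE let $f$ be the answer to an arbitrary call of the weak learner.
\LOOP
\STATE let $w_i=y_i-(1-2\eta)\varphi(f(x_i))$ for all $i\in[m]$.
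\STATE call the weak learner to get $h\in\Hs$ maximizing $\sum_iw_ih(x_i)$.
\STATE if $\frac1m\sum_iw_i(h(x_i)-f(x_i))\le\Delta$, then {\bf return} $f$.
\STATE $f\leftarrow(1-\alpha)f+\alpha h$.
\ENDLOOP
\end{algorithmic}
\caption{Boost under Random Label Noise}\label{alg:boost}
\end{algorithm}

\begin{claim}\label{c:calls}
Algorithm~\ref{alg:boost} makes $O(m^2)$ calls.
\end{claim}
\begin{proof}
Consider the potential
\[
\Phi(f)=\frac1m\sum_{i\in[m]}\left((1-2\eta)\int_0^{f(x_i)}\varphi(t)\,dt-y_if(x_i)\right)\in[-1,2].
\]
Its derivative with respect to the $i$th value of $f$ is $-w_i/m$. The function $\varphi$ is $(1/\theta)$-Lipschitz and $|h-f|\le2$, so each update lowers $\Phi$ by at least $\alpha\Delta-2\alpha^2/\theta=\theta\Delta^2/8$. There are thus at most $24/(\theta\Delta^2)\le24m^2$ updates.
\end{proof}

\begin{claim}\label{c:clean}
With probability at least $199/200$, the output $f$ has $c(x_i)f(x_i)\le\theta/2$ for at most a fraction $28\Delta/((1-2\eta)\theta)$ of the indices $i$.
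\end{claim}
\begin{proof}
Let $\xi_i=y_i-(1-2\eta)c(x_i)$. Given $x_i$, it has mean zero, variance at most $4\eta$, and absolute value at most $2$. By Bernstein's inequality and a union bound, with probability at least $1-2|\Hs|e^{-L}=199/200$, all $h\in\Hs$ satisfy
\[
\left|\frac1m\sum_{i\in[m]}\xi_ih(x_i)\right|\le\sqrt{\frac{8\eta L}m}+\frac{4L}{3m}\le3\Delta.
\]
By convexity, the same bound then holds for $f$ and $f^*$. When the algorithm stops, we have $\frac1m\sum_iw_i(f^*(x_i)-f(x_i))\le\Delta$, again by convexity. Substituting $w_i=\xi_i+(1-2\eta)(c(x_i)-\varphi(f(x_i)))$ yields
\[
\frac{1-2\eta}m\sum_{i\in[m]}\bigl(c(x_i)-\varphi(f(x_i))\bigr)\bigl(f^*(x_i)-f(x_i)\bigr)\le7\Delta.
\]
Put $t_i=c(x_i)f(x_i)$. The $i$th summand equals $(1-\varphi(t_i))(c(x_i)f^*(x_i)-t_i)$. It is zero if $t_i\ge\theta$, positive if $t_i<\theta$, and at least $\theta/4$ if $t_i\le\theta/2$. The claim follows.
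\end{proof}

Now apply~\eqref{eq:kth}, with margin $\theta/2$ and failure probability $1/200$, to the correctly labeled sample $(x_i,c(x_i))_{i\in[m]}$. The bound holds for all voting classifiers at once, so it does not matter that $f$ was computed from other labels. With Claim~\ref{c:clean} and the inequality between arithmetic and geometric means, we get
\[
\Pr_x[c(x)f(x)\le0]=O\left(\frac\Delta{(1-2\eta)\theta}+\frac{\ln|\Hs|\ln m}{\theta^2m}\right).
\]
The first part of Theorem~\ref{th:upper} now follows from~\eqref{eq:excess} and Claim~\ref{c:calls}.

\paragraph{Exhaustive Search.}
Here we combine the sampling argument of~\cite{SFBL98} with the classical analysis of minimizing disagreements~\cite{Lai88}. Let $k=\lceil4\theta^{-2}\ln(20m)\rceil$, and let $\mathcal G$ be the set of majority votes of $k$ hypotheses from $\Hs$, with repetitions allowed. The algorithm returns a member of $\mathcal G$ with the fewest mistakes on $S$.

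Draw $k$ hypotheses independently according to the weights of $f^*$. By Hoeffding's inequality, their majority differs from $c$ at any given point with probability at most $e^{-k\theta^2/2}\le(20m)^{-2}$. Hence some fixed member of $\mathcal G$ agrees with $c$ on all sample points with probability at least $399/400$. In that case the output makes no more mistakes on $S$ than $c$ does.

Consider a classifier $g$ with $\Pr_x[g(x)\ne c(x)]=\eps$. Its number of mistakes minus that of $c$ is a sum of $m$ independent variables. Each is $1$ with probability $\eps(1-\eta)$, is $-1$ with probability $\eps\eta$, and is $0$ otherwise. By Chernoff's method, the sum is at most zero with probability at most
\[
\left(1-\eps+2\eps\sqrt{\eta(1-\eta)}\right)^m\le e^{-m\eps(1-2\eta)^2/2}.
\]
A union bound over the at most $|\Hs|^k$ members of $\mathcal G$ shows that, with probability at least $99/100$ overall, the output has $\eps=O(k\ln|\Hs|/m)$. By~\eqref{eq:excess}, this gives~\eqref{eq:fast}.

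\section{Conclusions}
The square-root term in the margin bounds has two separate causes. For worst-case labels it is forced by lack of information~\cite{GKLMN19}. Under random label noise the sample contains enough information to avoid it, but boosting algorithms cannot extract that information, and under the LWE assumption no polynomial-time algorithm can. For constant noise rates, and under that assumption, this determines the exponents in the sample complexity of efficient large-margin learning, both for voting classifiers and for halfspaces.

Theorem~\ref{th:lwe} is less precise than Theorem~\ref{th:boost} in two respects: it loses a factor $m^\delta$, and it treats the noise rate as a constant. We do not know how to remove either restriction. It would also be useful to find natural conditions on the data that exclude small hidden classes, and under which efficient boosting attains the fast rate~\eqref{eq:fast}.

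\end{document}
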